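\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\vol}{\mathfrak m}
\newcommand{\risk}{\mathcal R}
\newcommand{\rt}{r_{\mathrm{tie}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Exact minimax exponents for semiparametric models\\ with non-convex or degenerate nuisance criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neyman-orthogonal scores for a nuisance function defined by $M$-estimation rely on a unique minimizer and an invertible conditional Hessian. For general criteria, either property can fail on a thin set of covariate values. We determine what can then be achieved. The target is written as an average of an arbitrary bounded function $F$ of conditional means, which are $s$-H\"older ($s>1$) in $p$ covariates and have full rank near the singularities of $F$. We prove that the rate $n^{-r}$ is attainable, up to a factor $n^{o(1)}$, if and only if $r$ obeys the classical bound for smooth functionals and $F$ satisfies three explicit Besov conditions. When the conditions hold strictly at $r=1/2$, we construct an asymptotically normal estimator with the nonparametric influence function. For tied minimizers the minimax exponent is the smallest of $s/(2s+1)$, $(4s-2)/(4s+p+1)$ and $s^2/(2s+p)$. In an application with a binary instrument, the threshold for root-$n$ inference on the gain from the optimal rule is $s=\max\{(p+1)/4,\sqrt{p/2}\}$.
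\end{abstract}

\section{Introduction}\label{intro}
In many semiparametric problems, a nuisance function $f_0$ minimizes an expected criterion $\PP m(f;W)$ and the target $\beta_0$ solves $\PP\psi(\beta_0,f_0;W)=0$. Inference then usually rests on a Neyman-orthogonal score and cross-fitting (\cite{dml}). Ren, Su, Liu, McKeague and Zhao \cite{ren} give this score in closed form for general criteria and for sequences of criteria. In the simplest case one adds $h_0\,\partial_fm$ to $\psi$, where
\begin{equation}\label{h0}
h_0(x)=-\frac{E[\partial_f\psi(\beta_0,f_0;W)\mid X=x]}{E[\partial^2_{ff}m(f_0;W)\mid X=x]}.
\end{equation}
Their estimator is asymptotically normal if $h_0$ is well defined and the nuisance functions are estimated at the rate $o_p(n^{-1/4})$. Related constructions, higher-order corrections and lower bounds for regular functionals appear in \cite{vdl}, \cite{zlz} and \cite{js}.

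Formula \eqref{h0} makes no reference to convexity, so it can be written down for almost any smooth criterion. As $x$ varies, however, the conditional criterion $t\mapsto E[m(t;W)\mid X=x]$ can become singular in two ways:
\begin{itemize}
\item[]\textbf{Case I}. Two separate minimizers tie, so that $f_0$ jumps (Subsection~\ref{ties});
\item[]\textbf{Case II}. The conditional Hessian degenerates, so that $h_0$ is unbounded (Subsection~\ref{degenerate}).
\end{itemize}
Both typically occur on a set of probability zero, and both can persist under all small perturbations of the data distribution. We ask when root-$n$ inference survives them and what the best rate is when it does not.

There are two main contributions. The first is a complete answer at the level of exponents. When the criteria depend on the data through finitely many variables, $\beta_0$ is an average of a known function $F$ of their conditional means. All ties and degeneracies, at every stage of the estimation problem, are singularities of $F$. Theorem~\ref{th1} determines the minimax exponent for every bounded non-affine $F$, every dimension $p$ and every smoothness $s>1$, under a rank condition near the singularities. Theorem~\ref{th2} gives normal inference in the interior of the root-$n$ region. The estimator is a multiscale expansion of order four, whatever the singularity.

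The second contribution is a set of explicit exponents. In Case I the exponent is
\begin{equation}\label{tie}
\rt=\min\Big\{\frac{s}{2s+1},\ \frac{4s-2}{4s+p+1},\ \frac{s^2}{2s+p}\Big\},
\end{equation}
and no semialgebraic criterion leads to a smaller one. The first term was found by Chen and Gao \cite{cg} for integrals over upper contour sets of a regression function. To our knowledge the other two are new. The last is quadratic in $s$: it corresponds to the $s$th power of the usual nonparametric rate. In Case II, a strictly convex criterion can rule out root-$n$ estimation for every $s$, while other degenerate criteria allow it for all $s>p/4$. In causal inference, the results give the exact exponents for the gain from the optimal rule and for the share of compliers whom that rule reaches.

Section~\ref{theory} states the general results, with examples and comparisons. Section~\ref{iv} treats the instrumental variable model, and Section~\ref{concl} concludes. All proofs are in the Appendix.

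\section{Minimax estimation and inference for general criteria}\label{theory}
We observe $n$ i.i.d.\ copies of $W=(X,Y_0,Y)$ with law $P$, and write $\PP$ and $\PP_n$ for population and sample averages. The covariate $X\in[0,1]^p$ has an unknown density $\rho$, the scalar $Y_0$ satisfies $|Y_0|\le1$, and $Y$ lies in a known compact set $\mathcal Y\subset\R^q$ with $q\le p$. Let $U$ be the interior of the convex hull of $\mathcal Y$, assumed nonempty. Put $\mu(x)=E[Y\mid X=x]$ and $\nu(x)=E[Y_0\mid X=x]$.

Consider a continuous criterion of finite rank,
\begin{equation}\label{crit}
m(t;w)=m_0(t)-y^\top\ell(t),
\end{equation}
with $t$ in a compact set. No convexity is assumed. Let $T(u)$ be any Borel selection of a minimizer of $m_0(t)-u^\top\ell(t)$. Then $f_0=T\circ\mu$ minimizes $\PP m(f(X);W)$. Take the score $\psi(\beta,f;w)=\omega(x)y_0\phi(f(x))-\beta$, where $\phi$ is bounded and $\omega\in C_c^\infty((0,1)^p)$ is a known nonzero trimming weight. With $F=\phi\circ T$, the target is
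\begin{equation}\label{target}
\beta_0=E\big[\omega(X)\,Y_0\,F(\mu(X))\big].
\end{equation}
The same form results from any finite sequence of criteria that are affine in $y$, each depending on the earlier minimizers. From now on, $F$ is an arbitrary known bounded Borel function on $U$. Let $\Sigma\subset U$ be the set of points near which $F$ is not $C^\infty$.

Fix $s>1$. The H\"older space $C^s$ consists of functions with $\lceil s\rceil-1$ bounded derivatives, the last being H\"older continuous of order $s-\lceil s\rceil+1$.

\begin{assumption}\label{as1}
The law $P$ belongs to the class $\mathcal P(R)$ defined by the following conditions:
\begin{itemize}
\item[(a)] (Smoothness) $\rho$, $\mu$ and $\nu$ have $C^s$ norm at most $R$, and $\rho\ge1/R$.
\item[(b)] (Interior range) $\dist(\mu(x),U^c)\ge1/R$ for all $x$.
\item[(c)] (Rank) If $\dist(\mu(x),\Sigma)\le1/R$, the $q$th singular value of $\nabla\mu(x)$ is at least $1/R$.
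\end{itemize}
\end{assumption}

\begin{remark}[Assumption \ref{as1}]
Condition (c) is void for smooth $F$. For $F(u)=1\{u>0\}$ it is the usual requirement that $\mu$ cross zero with nonvanishing gradient. It gives $\mu(X)$ a bounded density near $\Sigma$. Without some condition of this kind, a jump of $F$ precludes uniformly consistent estimation.
\end{remark}

Define the minimax risk
$$\risk_n(R)=\inf_{\hat\beta}\sup_{P\in\mathcal P(R)}\{E_P(\hat\beta-\beta_0)^2\}^{1/2}.$$
We call the rate $n^{-r}$ \emph{attainable} if $\risk_n(R)=O(n^{-r+\eta})$ for all $R$ and all $\eta>0$. The largest such $r$ is the \emph{minimax exponent}.

\subsection{Attainable rates and root-$n$ inference}
We measure the singularities of $F$ by its Littlewood--Paley blocks. Let $\Lambda^\circ$ be a radial Schwartz function on $\R^q$ whose Fourier transform equals $1$ for $|\xi|\le1/2$ and $0$ for $|\xi|\ge1$. Define $\Lambda$ by $\widehat\Lambda(\xi)=\widehat{\Lambda^\circ}(\xi/2)-\widehat{\Lambda^\circ}(\xi)$. Extend $F$ by zero, and for $\tau=1,1/2,1/4,\dots$ put $F_\tau=F*\Lambda_\tau$, where $\Lambda_\tau=\tau^{-q}\Lambda(\cdot/\tau)$. For $0<a\le1$ let
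\begin{equation}\label{index}
\sigma_F(a)=\sup\big\{\sigma:\ \|F_\tau\|_{L^{1/a}(\mathcal K)}=O(\tau^\sigma)\text{ for every compact }\mathcal K\subset U\big\}.
\end{equation}
This is the local Besov smoothness of $F$ in $L^{1/a}$ (\cite{triebel}). It depends on the criteria and the score, and not on $P$. For $r>0$ set
\begin{equation}\label{gammas}
\gamma_1=1-s+2sr,\qquad \gamma_2=2-2s+\frac{r(4s+p)}2,\qquad \gamma_\infty=1-s+\frac{r(2s+p)}s .
\end{equation}

\begin{theorem}[Attainable rates]\label{th1}
Suppose that $F$ is not almost everywhere equal to an affine function on $U$. For $r>0$, the rate $n^{-r}$ is attainable if and only if
\begin{equation}\label{bulk}
r\le\min\Big\{\frac12,\frac{4s}{4s+p}\Big\}
\end{equation}
and
\begin{equation}\label{three}
\sigma_F(1-r)\ge\gamma_1,\qquad \sigma_F(1-r/2)\ge\gamma_2,\qquad \sigma_F(1)\ge\gamma_\infty .
\end{equation}
Necessity holds already in the submodel with $Y_0\equiv1$. If \eqref{bulk} holds and the three corresponding norms in \eqref{index} are $O(\tau^{\gamma_1})$, $O(\tau^{\gamma_2})$ and $O(\tau^{\gamma_\infty})$, then $\risk_n(R)=O(n^{-r}\log^7n)$.
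\end{theorem}

\begin{remark}[The three conditions]
The first condition comes from perturbations of $\mu$ with known signs. At $r=1/2$ it essentially asks that $\nabla F$ be square integrable. The second comes from perturbations with random signs, as for quadratic functionals. The third belongs to no finite order. The function $\mu$ can be located only to within $\epsilon=n^{-s/(2s+p)}$, and the density of $\mu(X)$ has $s-1$ derivatives. Its oscillations at scales below $\epsilon$ cannot be recovered, and they contribute about $\epsilon^{s-1+\sigma_F(1)}$ to $\beta_0$. The theorem shows that orders three and higher, and interactions between different scales, impose nothing further.
\end{remark}

\begin{theorem}[Root-$n$ inference]\label{th2}
Suppose that
\begin{equation}\label{strict}
s>\frac p4,\qquad \sigma_F(1/2)>1,\qquad \sigma_F(3/4)>2-s+\frac p4,\qquad \sigma_F(1)>2-s+\frac p{2s}.
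\end{equation}
Then $F$ has a locally square integrable weak gradient $\nabla F$ on $U$. Put
\begin{equation}\label{eif}
\psi^*(W)=\omega(X)\big[Y_0F(\mu(X))+\nu(X)\nabla F(\mu(X))^\top\{Y-\mu(X)\}\big]-\beta_0 .
\end{equation}
For each $R$ there is an estimator such that $\hat\beta_n-\beta_0=\PP_n\psi^*+o_p(n^{-1/2})$ uniformly over $\mathcal P(R)$. Hence $\sqrt n(\hat\beta_n-\beta_0)\to_dN(0,\PP\psi^{*2})$, and the variance can be estimated consistently.
\end{theorem}

If $F$ is not almost everywhere affine and one inequality in \eqref{strict} is strictly reversed, then for some $R$ no estimator is uniformly $\sqrt n$-consistent. Otherwise the truncated median of such estimators over $C\log n$ blocks would make $n^{-1/2}$ attainable, contrary to Theorem~\ref{th1}.

\begin{remark}[Comparison with \cite{ren}]
Suppose that $t$ is scalar, that $m_0,\ell,\phi$ are smooth, and that the minimizer at $\mu(x)$ is unique and interior with Hessian $\mathcal H>0$. Then $\nabla T=\ell'(f_0)/\mathcal H$ and $\partial_fm(f_0;W)=-(Y-\mu)^\top\ell'(f_0)$. The correction in \eqref{eif} is therefore $h_0\,\partial_fm$ with $h_0$ as in \eqref{h0}. Thus \eqref{eif} is the nonparametric influence function in the form given in \cite{ren}. Theorem~\ref{th2} attains its variance without a lower bound on $\mathcal H$ and without $n^{-1/4}$-consistent nuisance estimators. Where $F$ jumps, \eqref{h0} misses the singular part of $\nabla F$.
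\end{remark}

\begin{remark}[Comparison with smooth and nonsmooth integral functionals]
For smooth $F$, only \eqref{bulk} remains. This is the classical exponent of \cite{br,bm,kp,robins08,robins17}. Our estimator uses ideas from that work: expansion around a pilot, unbiased estimation of multilinear terms, and truncation by frequency. Nonsmooth integrals such as $\int|\mu|$ without a rank condition were studied in \cite{lns}. There the rate improves on the estimation rate of $\mu$ only logarithmically. The moment-matching priors in our third lower bound come from \cite{lns,cl}. Slow rates caused by unbounded weights are familiar from \cite{kt}.
\end{remark}

\subsection{Tied minimizers}\label{ties}
We say that $F$ \emph{jumps} if some ball in $U$ is cut in two by a smooth hypersurface, $F$ is uniformly continuous on each side, and the one-sided limits differ somewhere.

\begin{corollary}[Ties are the worst case]\label{cor1}
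Suppose that $F$ has locally bounded variation in $U$. This holds if $F=\phi\circ T$ with $\phi(t)$ a Lipschitz function of $\ell(t)$, and it holds whenever $F$ is the restriction of a semialgebraic function. Then $\risk_n(R)=O(n^{-\rt}\log^7n)$, with $\rt$ as in \eqref{tie}. If in addition $F$ jumps, the minimax exponent equals $\rt$.
\end{corollary}

By the Tarski--Seidenberg theorem, the second sufficient condition covers any finite number of stages with semialgebraic criteria, constraints, tie-breaking rules and $\phi$. All three regimes in \eqref{tie} occur. For $p=32$, the third term is smallest for $s$ below about $2.8$, the second up to about $8.3$, and the first beyond that.

\begin{example}[A double well]
Let $\mathcal Y=[-1,1]$, $Y_0=1$, $\phi(t)=t$ and $m(t;w)=(t^2-1)^2-yt$ on $[-2,2]$. The global minimizer satisfies $|f_0|\ge1$, so the conditional Hessian $12f_0^2-4$ is at least $8$. The function $h_0$ is bounded and the orthogonal score has finite variance. Yet $T$ jumps from $-1$ to $1$ at $u=0$, so the minimax exponent is $\rt<1/2$ for every $s$. There is no conflict with \cite{ren}: it follows that their $o_p(n^{-1/4})$ condition cannot hold uniformly here, whichever learner is used.
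\end{example}

\begin{remark}[Comparison with \cite{cg}]
Integrals over level sets and upper contour sets are studied in \cite{qiao,cg}. For $F(u)=1\{u>0\}$, Chen and Gao \cite{cg} obtain $n^{-s/(2s+1)}$ as a lower bound, and as an upper bound when $s$ is large relative to $p$. They also develop inference at that rate. Corollary~\ref{cor1} shows that this rate is attainable exactly when $4s^2-(p+1)s\ge2$ and $2s^2-s\ge p$, and it gives the exponent in all remaining cases with $s>1$.
\end{remark}

\subsection{Degenerate Hessians}\label{degenerate}
\begin{corollary}[Homogeneous singularities]\label{cor2}
Let $0\in U$. Suppose that $F$ is the restriction of a function that is positively homogeneous of degree $\alpha\ge0$, smooth off the origin, and not almost everywhere a polynomial. Then $\sigma_F(a)=\alpha+qa$, and the minimax exponent is
$$\min\Big\{\frac12,\ \frac{4s}{4s+p},\ \frac{s-1+\alpha+q}{2s+q},\ \frac{2(2s-2+\alpha+q)}{4s+p+q},\ \frac{s(s-1+\alpha+q)}{2s+p}\Big\}.$$
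\end{corollary}

\begin{example}[A flat minimum]\label{flat}
Let $\mathcal Y=[-1,1]$, $m(t;w)=t^4/4-yt$ and $\phi(t)=t$. The criterion is strictly convex, and $F(u)=u^{1/3}$. The exponent is at most $(3s+1)/(6s+3)<1/2$. Thus uniqueness of the minimizer does not guarantee root-$n$ estimation.
\end{example}

\begin{example}[Conditional mean direction]\label{direction}
Let $Y$ and $t$ lie on the unit sphere of $\R^q$, with $m(t;w)=-y^\top t$ and $\phi(t)=t_1$. Then $f_0=\mu/|\mu|$, and the Hessian on the sphere is $|\mu|$ times the identity. Here $\alpha=0$. For $q=2$, the exponent equals $1/2$ only if $s\ge(p+2)/4$. For $q\ge3$, condition \eqref{strict} holds whenever $s>p/4$, although $f_0$ may be discontinuous and $h_0$ unbounded.
\end{example}

Table~\ref{tab} collects the exponents.

\begin{table}[htbp]
\centering
\caption{The minimax exponent is the smallest of the last three entries in each row.}\label{tab}
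\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Singularity} & $\sigma_F(a)$ & \textbf{First order} & \textbf{Second order} & \textbf{Infinite order}\\ \hline
None & $\infty$ & $\frac12$ & $\frac{4s}{4s+p}$ & $\infty$\\ \hline
Tie (Corollary \ref{cor1}) & $a$ & $\frac{s}{2s+1}$ & $\frac{4s-2}{4s+p+1}$ & $\frac{s^2}{2s+p}$\\ \hline
Example \ref{flat} & $\frac13+a$ & $\frac{s+1/3}{2s+1}$ & $\frac{4s-4/3}{4s+p+1}$ & $\frac{s(s+1/3)}{2s+p}$\\ \hline
Example \ref{direction}, $q=2$ & $2a$ & $\frac12$ & $\frac{4s}{4s+p+2}$ & $\frac{s(s+1)}{2s+p}$\\ \hline
Kink (Section \ref{iv}) & $1+a$ & $\frac12$ & $\frac{4s}{4s+p+1}$ & $\frac{s(s+1)}{2s+p}$\\ \hline
\end{tabular}
\end{table}

\subsection{Transformed means and criteria of infinite rank}
The upper bounds do not need $\mu$ to be a conditional mean. It may be a smooth function of infinitely many conditional means.

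\begin{assumption}\label{as2}
The variable $V$ is a known function of the observation with values in a separable Hilbert space. We have $|V|\le R$ and $\rho\le R$, and $\theta(x)=\rho(x)E[V\mid X=x]$ has $C^s$ norm at most $R$. A known open set contains the $1/R$-neighborhood of the range of $\theta$. On this set, known maps $\pi$ into $\R^q$ and $\Omega$ into $\R$ have derivatives of orders $0,\dots,\lceil s\rceil+6$ bounded by $R$. The function $\mu=\pi\circ\theta$ satisfies Assumption~\ref{as1}(b) and (c), where $U$ is any bounded open set on which $F$ is defined.
\end{assumption}

\begin{proposition}\label{prop}
Let $\beta_0=\int F(\pi(\theta(x)))\,\Omega(\theta(x))\,\omega(x)\,dx$. The upper bounds in Theorem~\ref{th1}, for any bounded $F$, and the conclusion of Theorem~\ref{th2} hold uniformly over the laws satisfying Assumption~\ref{as2}. Here $\psi^*$ is the centered version of $\omega(X)\,\partial_z\{F(\pi(z))\Omega(z)\}|_{z=\theta(X)}[V]$, computed by the chain rule.
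\end{proposition}

The target \eqref{target} is the case $V=(1,Y_0,Y)$, $\pi(z)=z_3/z_1$ and $\Omega(z)=z_2$, with a larger $R$. In that case $\psi^*$ is \eqref{eif}.

\begin{example}[A general smooth criterion with two wells]
Let $t\mapsto m(t;w)$ be bounded in the Sobolev space $H^k[0,1]$ uniformly in $w$, with $k\ge s+10$. Smooth redescending losses are of this kind. Let $\rho$ be as in Assumption~\ref{as1}, and let $x\mapsto M_x=E[m(\cdot\,;W)\mid X=x]$ be $s$-H\"older into $H^k$. Suppose that, uniformly in $x$, $M_x$ is strongly convex on two known disjoint intervals, with minimizers $t_1$ and $t_2$ away from their endpoints, and that one of these is the global minimizer. Take $V=(1,m(\cdot\,;W))$. By the implicit function theorem, $t_1$, $t_2$ and the gap $\mu=M_x(t_2)-M_x(t_1)$ are functions of $\theta$ with the required derivatives. For smooth $\phi$,
$$\phi(f_0)=\phi(t_2)+\{\phi(t_1)-\phi(t_2)\}1\{\mu>0\}.$$
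If the gap satisfies the rank condition at zero, Proposition~\ref{prop} applies to both terms. Hence $E[\omega(X)\phi(f_0(X))]$ can be estimated with risk $O(n^{-\rt}\log^7n)$.
\end{example}

\section{Application to optimal rules with a binary instrument}\label{iv}
\subsection{Notation and assumptions}
Now $W=(X,Z,D,Y)$, with a binary instrument $Z$, a binary treatment $D$ and a scalar response $|Y|\le1$. Assume conditional independence of the instrument, the exclusion restriction, relevance and monotonicity, as in \cite{abadie}. Write $g_0(x)=P(Z=1\mid X=x)$, $\mu_z(x)=E[Y\mid X=x,Z=z]$ and $\nu_z(x)=E[D\mid X=x,Z=z]$. Then $\nu=\nu_1-\nu_0$ is the conditional probability of being a complier, and
$$\mu(x):=\mu_1(x)-\mu_0(x)=E\big[\{Y(1)-Y(0)\}1\{D(1)>D(0)\}\mid X=x\big].$$
We assume that $\rho,g_0,\mu_z,\nu_z$ have $C^s$ norm at most $R$, that $\rho$, $g_0$ and $1-g_0$ are at least $1/R$, and that $|\nabla\mu|\ge1/R$ wherever $|\mu|\le1/R$.

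The causal effect studied in \cite{ren} is $E\mu(X)$, the gain from setting $Z=1$ for everyone. The best covariate-based rule is $f_0=1\{\mu>0\}$. It minimizes the second-stage criterion $-f(X)Y(Z-g_0)/\{g_0(1-g_0)\}$ in expectation over binary $f$, and it has ties where $\mu=0$. Its gain and the share of the population consisting of compliers whom it reaches are, after trimming,
$$\beta_0^{\rm gain}=E[\omega(X)f_0(X)\mu(X)],\qquad \beta_0^{\rm share}=E[\omega(X)f_0(X)\nu(X)].$$

\subsection{Rates and inference}
\begin{theorem}\label{th3}
In this model, for every $s>1$:
\begin{itemize}
\item[(i)] The minimax exponent for $\beta_0^{\rm share}$ is $\rt$.
\item[(ii)] The minimax exponent for $\beta_0^{\rm gain}$ is $\min\{1/2,\ 4s/(4s+p+1),\ s(s+1)/(2s+p)\}$.
\item[(iii)] If $s>\max\{(p+1)/4,\sqrt{p/2}\}$, then $\beta_0^{\rm gain}$ has a uniformly asymptotically linear estimator with influence function
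$$\omega(X)f_0(X)\Big[\mu(X)+\frac{Z\{Y-\mu_1(X)\}}{g_0(X)}-\frac{(1-Z)\{Y-\mu_0(X)\}}{1-g_0(X)}\Big]-\beta_0^{\rm gain}.$$
If $s$ is below this threshold, the rate $n^{-1/2}$ is not attainable.
\end{itemize}
\end{theorem}

\begin{remark}[Comparison with \cite{lvdl} and \cite{ccg}]
With $D=Z$, these targets are the welfare gain and the treated share under the optimal treatment rule, and the proof gives the same exponents. The influence function in (iii) is that of \cite{lvdl}, and sieve inference on both targets is developed in \cite{ccg}. The usual first-order analysis bounds the remainder by a squared estimation error, which calls for $s>p/2$. For $p\ge3$ the true threshold is lower, but it exceeds the value $p/4$ for smooth functionals. It equals $\sqrt{p/2}$ for $p=3,4,5$ and $(p+1)/4$ for $p\ge6$.
\end{remark}

\section{Conclusion}\label{concl}
For a nuisance function defined by a criterion of finite rank, the minimax exponent of the target can be computed from the Besov indices of the map from conditional means to the quantity being averaged. This identifies where the closed-form orthogonal score describes the best achievable performance, and what replaces it elsewhere.

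The results concern exponents. We have not determined the logarithmic factors or the cases of equality in \eqref{strict}. The estimator uses $s$ and $R$, the weight $\omega$ excludes the boundary of the covariate space, and the range $s\le1$ is not covered. We have not studied numerical performance.

\appendix
\section{Notation}
The symbol $\lesssim$ hides constants that do not depend on $n$, on $P$ or on any scale parameter. For a kernel $\kappa$ on $\R^k$ we write $\kappa_v=v^{-k}\kappa(\cdot/v)$. Fix closed cubes $\mathcal X_0$ and $\mathcal X_1$ such that each of $\supp\omega$, $\mathcal X_0$, $\mathcal X_1$, $[0,1]^p$ lies in the interior of the next.

Let $K\in C_c^\infty(\R^p)$ be even, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. We use the following standard facts (\cite[Appendix A]{hormander}), whose proofs also apply to vector-valued functions:
\begin{gather}
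\|\nabla g\|_\infty\lesssim\|g\|_\infty^{1-1/s}\|g\|_{C^s}^{1/s},\qquad \|fg\|_{C^s}\lesssim\|f\|_\infty\|g\|_{C^s}+\|f\|_{C^s}\|g\|_\infty,\label{tame}\\
|g-K_v*g|\lesssim v^s\|g\|_{C^s},\qquad v^j|\nabla^jK_v*g|\lesssim v^{\min(j,s)}\|g\|_{C^s}.\label{moll}
\end{gather}
The bounds \eqref{moll} hold on interior subsets, and also with $s-1$ in place of $s$.

Let $L$ be a real Schwartz function on $\R^q$ whose Fourier transform is supported in $1/4\le|\xi|\le4$ and equals one on $1/2\le|\xi|\le2$. Then $F_\tau=F_\tau*L_\tau$. Finally, put
$$\lambda=r(2s+p)/s,\qquad \gamma_k=k(1-s)+s\lambda-rp/k\quad(k=1,2,3).$$
This agrees with \eqref{gammas}, and $\gamma_\infty=1-s+\lambda$. Condition \eqref{bulk} is equivalent to $\gamma_1\le1$ and $\gamma_2\le2$, and it implies $\lambda<4$.

\section{Proof of Proposition \ref{prop}}
This also proves Theorem~\ref{th2} and the upper bounds in Theorem~\ref{th1}. Assume \eqref{bulk}, and put
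$$N=n/\log n,\qquad H=N^{-1/(2s+p)},\qquad \epsilon=H^s,\qquad \varsigma(v)=(Nv^p)^{-1/2}.$$
Then $\epsilon^\lambda=N^{-r}$ and $\epsilon\ge n^{-1/2}$. For $v\le H$ we have $v^s\le\epsilon\le\varsigma(v)$, with equalities at $v=H$.

\subsection{Two lemmas}
\begin{lemma}\label{osc}
Let $\tilde\mu:\mathcal X_1\to\R^q$ have $C^s$ norm at most $C_0$. Suppose that the $q$th singular value of $\nabla\tilde\mu$ is at least $1/C_0$ on a closed set $E\subset\mathcal X_0$.
\begin{itemize}
\item[(i)] For every integrable $\Phi$, $\int_E|\Phi(\tilde\mu)|\,dx\lesssim\|\Phi\|_1$.
\item[(ii)] Let $\Phi=\Psi*L'_\tau$, where $\tau\le1$ and $L'$ is $L$ or a fixed partial derivative of $L$. If $b\in C^s(\R^p)$ vanishes outside $E$, then
$$\Big|\int\Phi(\tilde\mu)\,b\,dx\Big|\lesssim\|\Psi\|_1\big(\tau^{s-1}\|b\|_\infty+\tau^s\|b\|_{C^s}\big).$$
\end{itemize}
\end{lemma}

\begin{proof}
(i) Cover a small fixed neighborhood $E'$ of $E$ by a bounded number of small balls centered in $E$. On each ball, append to $\tilde\mu$ the $p-q$ orthonormal linear coordinates along the kernel of $\nabla\tilde\mu$ at the center. Since $\nabla\tilde\mu$ is H\"older continuous, the derivative of the resulting map is close to a fixed invertible matrix. The map is therefore injective, with Jacobian bounded away from zero, and a change of variables proves (i). The same argument gives (i) on $E'$, for every map sufficiently close to $\tilde\mu$ in $C^1$.

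(ii) By (i) we may assume that $\tau$ is small. Put $\bar\mu=K_\tau*\tilde\mu$ and $\bar b=K_\tau*b$. Then $\bar b$ is supported in $E'$, and (i) applies on $E'$ to every convex combination of $\tilde\mu$ and $\bar\mu$. By \eqref{moll}, replacing $b$ by $\bar b$ changes the integral by $\lesssim\|\Psi\|_1\tau^s\|b\|_{C^s}$. Replacing $\tilde\mu$ by $\bar\mu$ then changes it by $\lesssim\tau^s\|\nabla\Phi\|_1\|b\|_\infty\lesssim\tau^{s-1}\|\Psi\|_1\|b\|_\infty$.

Fix an even integer $J\ge2s$. The Fourier transform of $L'$ is supported in an annulus, so $\Phi=\tau^J\Delta^{J/2}\Phi_1$ with $\|\Phi_1\|_1\lesssim\|\Psi\|_1$. Let $\xi_1,\dots,\xi_q$ be the columns of $\nabla\bar\mu^\top(\nabla\bar\mu\nabla\bar\mu^\top)^{-1}$. For smooth $G$ we have $(\partial_lG)(\bar\mu)=\xi_l\cdot\nabla\{G(\bar\mu)\}$. By \eqref{moll} applied to $\nabla\tilde\mu$, the chain rule and the subadditivity of $j\mapsto\min(j,s-1)$,
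$$\tau^j|\nabla^j\xi_l|\lesssim\tau^{\min(j,s-1)}\quad\text{on }E'.$$
Integrating by parts $J$ times and using (i) gives
$$\Big|\int\Phi(\bar\mu)\bar b\,dx\Big|\lesssim\|\Psi\|_1\max_{0\le j\le J}\tau^j\|\nabla^j\bar b\|_\infty\,\tau^{\min(J-j,s-1)}.$$
For $j\ge s$, the term in the maximum is $\lesssim\tau^s\|b\|_{C^s}$. For $j<s$ we have $J-j>s$, and it is $\lesssim\tau^{s-1}\|b\|_\infty$.
\end{proof}

The next lemma compares the cost of omitting a multilinear term with the cost of estimating it.

\begin{lemma}\label{arith}
Let $\epsilon\le\tau\le1$, and let $A,\vol>0$ satisfy
\begin{equation}\label{hyp}
A\vol^{1-r}\le\tau^{\gamma_1},\qquad A\vol^{1-r/2}\le\tau^{\gamma_2},\qquad A\vol\le\tau^{\gamma_\infty}.
\end{equation}
For $j\ge1$ and $0<v_1\le\dots\le v_j\le H$, define
$$B(v_1,\dots,v_j)=A\vol\,\frac{(v_1\wedge\tau)^s}{\tau}\prod_{l=2}^j\frac{v_l^s}\tau,\qquad
S(v_1,\dots,v_j)=\frac{A\vol^{1/2}}{N^{1/2}\tau}\prod_{l=2}^j\frac{\varsigma(v_l)}\tau .$$
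Then $\min(B,S)\le N^{-r}$.
\end{lemma}

\begin{proof}
Put $v=v_1\wedge\tau$. For $0\le\vartheta\le1$,
\begin{equation}\label{gm}
\min(B,S)\le B^{1-\vartheta}S^\vartheta=A\vol^{1-\vartheta/2}N^{-\vartheta/2}\tau^{-j}v^{s(1-\vartheta)}\prod_{l=2}^jv_l^{s(1-\vartheta)}\varsigma(v_l)^\vartheta .
\end{equation}
The exponent of $v_l$ in the product is $s-\vartheta(2s+p)/2$.

\emph{Case 1: $j\ge\lambda+1$.} Here $B\le\tau^{\gamma_\infty+s-1}(\epsilon/\tau)^{j-1}\le\tau^\lambda(\epsilon/\tau)^\lambda=N^{-r}$.

\emph{Case 2: $\lambda\le j<\lambda+1$.} Let $\varpi=(\lambda-j+1)/\lambda\in(0,1]$ and
$$\vartheta=2r\varpi=\frac{2s(\lambda-j+1)}{2s+p}\le\frac{2s}{2s+p}.$$
Each factor in the product in \eqref{gm} is nondecreasing in $v_l$, so it is at most $\epsilon$. By \eqref{hyp},
$$A\vol^{1-\vartheta/2}\le\tau^{\varpi\gamma_1+(1-\varpi)\gamma_\infty}=\tau^{j-s(1-\vartheta)}.$$
Since $N^{-\vartheta/2}=\epsilon^{\lambda-j+1}$ and $v\le\tau$, the right side of \eqref{gm} is at most $\epsilon^\lambda$.

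\emph{Case 3: $j<\lambda$.} Then $j\le3$. Take $\vartheta=2r/j$. The exponent of $v_l$ is $s(1-\lambda/j)<0$, so we may replace each $v_l$ by $v$. This bounds \eqref{gm} by
$$N^{-r}A\vol^{1-r/j}\tau^{-j}v^{j-\gamma_j}.$$
It suffices that $\gamma_j\le j$ and $A\vol^{1-r/j}\le\tau^{\gamma_j}$. For $j=1,2$, these are \eqref{bulk} and \eqref{hyp}. For $j=3$, use the identity
$$\tfrac23\gamma_2+\tfrac13\gamma_\infty-\gamma_3=\tfrac13(s-1)(4-\lambda)>0.$$
It gives $A\vol^{1-r/3}=(A\vol^{1-r/2})^{2/3}(A\vol)^{1/3}\le\tau^{\gamma_3}$. It also gives $\gamma_3<8/3$, because $\gamma_2\le2$ and $\gamma_\infty<4$.
\end{proof}

\subsection{Decomposition of the target and the pilot estimator}
Let $\mathcal K_R=\{u:\dist(u,U^c)\ge1/R\}$. Choose $\chi\in C_c^\infty(U)$ equal to one near $\Sigma\cap\mathcal K_R$ and supported within distance $1/(2R)$ of $\Sigma$. Take $\chi=0$ if the intersection is empty. Let $\mathcal K\subset U$ be a compact neighborhood of $\supp\chi$.

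In $L^1$ we have $F=F*\Lambda^\circ+\sum_\tau F_\tau*L_\tau$. The $F_\tau$ are uniformly bounded and $L$ is a Schwartz function, so $\sum_\tau(F_\tau1_{\mathcal K^c})*L_\tau$ converges with all derivatives near $\supp\chi$. Also $(1-\chi)F$ is smooth near $\mathcal K_R$. Hence
\begin{equation}\label{decomp}
F=F^{\rm sm}+\chi\sum_\tau(F_\tau1_{\mathcal K})*L_\tau ,
\end{equation}
where $F^{\rm sm}$ is smooth near $\mathcal K_R$. The identity holds pointwise off $\supp\chi$ and in $L^1$ on $\supp\chi$. By Lemma~\ref{osc}(i), it can be inserted into $\beta_0$ term by term.

Split the sample into five folds $S_0,\dots,S_4$ of equal size, discarding at most four observations. Let $\PP_{n,l}$ be the average over $S_l$. Put $\hat\theta(x)=\PP_{n,0}[VK_H(x-X)]$ and $g=\theta-\hat\theta$.

We use Bernstein's inequality in Hilbert space (\cite{pinelis}). It states that a sum of independent centered variables, bounded by $c$ and with total variance at most $v$, exceeds $t$ in norm with probability at most $2\exp\{-t^2/(2v+2ct/3)\}$. Apply it on a grid of polynomial size. With probability at least $1-1/n$, we obtain $|\nabla^j(\hat\theta-E\hat\theta)|\lesssim H^{s-j}$ on $\mathcal X_1$ for $0\le j\le\lceil s\rceil$. On this event $\mathcal E$, \eqref{moll} and \eqref{tame} give
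\begin{equation}\label{pilot}
\|g\|_\infty\lesssim\epsilon,\qquad \|g\|_{C^s}\lesssim1,\qquad \|\nabla g\|_\infty=o(1)\qquad\text{on }\mathcal X_1.
\end{equation}
For $0\le t\le1$, let $\theta_t=\hat\theta+tg$. The maps $\pi\circ\theta_t$ are bounded in $C^s$ and tend to $\mu$ in $C^1$. For large $n$, Lemma~\ref{osc} thus applies to each of them, with $E=\{x\in\mathcal X_0:\pi(\theta_t(x))\in\supp\chi\}$.

The final estimator is set to zero if it is undefined, and is truncated at a known bound for $|\beta_0|$. Then $\mathcal E^c$ contributes $O(n^{-1/2})$ to the risk. From now on we condition on $S_0$ and work on $\mathcal E$.

Let $v$ range over $H,H/2,H/4,\dots$, stopping at the first value below $1/n$. Put $K^{(H)}=K_H$, and $K^{(v)}=K_v-K_{2v}$ for $v<H$. Define
$$g_v=K^{(v)}*g,\qquad \hat g_v^{(l)}(x)=\PP_{n,l}[VK^{(v)}(x-X)]-K^{(v)}*\hat\theta(x)\quad(l=1,\dots,4).$$
On $\mathcal X_0$ we have $E\hat g_v^{(l)}=g_v$ and
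\begin{equation}\label{blocks}
\|g_v\|_\infty\lesssim v^s,\qquad \|g_v\|_{C^s}\lesssim1,\qquad \Big\|g-\sum_vg_v\Big\|_\infty\lesssim n^{-s},\qquad E|\hat g_v^{(l)}(x)|^2\lesssim\varsigma(v)^2 .
\end{equation}

\subsection{Estimation of one component}
A \emph{component of type} $(\tau,A,\vol)$ is a function
$$G(z,x)=(\Psi*L_\tau)(\pi(z))\,\chi(\pi(z))\,\Omega(z)\,\omega(x),$$
where $|\Psi|\le A$ and $\Psi$ vanishes outside a set of measure $\vol$.

\begin{lemma}\label{component}
Let $G$ have type $(\tau,MA,\vol)$, where $M>0$, $\epsilon\le\tau\le1$ and \eqref{hyp} holds. Then $\int G(\theta(x),x)\,dx$ has an estimator with root mean squared error $\lesssim MN^{-r}\log^4n$. The same holds with $M=1$ for $G=F^{\rm sm}(\pi(z))\Omega(z)\omega(x)$.
\end{lemma}

\begin{proof}
By scaling we may take $M=1$. By the chain rule, for $k\le5$,
\begin{equation}\label{chain}
\partial_z^kG(z,x)=\sum_{|\alpha|\le k}\tau^{-|\alpha|}\{\Psi*(\partial^\alpha L)_\tau\}(\pi(z))\,\Omega_{k,\alpha}(z,x).
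\end{equation}
The $k$-linear forms $\Omega_{k,\alpha}$ do not depend on $\Psi$ or $\tau$, and they have bounded derivatives up to order $\lceil s\rceil$. They vanish unless $x\in\supp\omega$ and $\pi(z)\in\supp\chi$. Lemma~\ref{osc}(i) gives
\begin{equation}\label{norms}
\int\|\partial_z^kG(\hat\theta(x),x)\|\,dx\lesssim A\vol\tau^{-k},\qquad \int\|\partial_z^kG(\hat\theta(x),x)\|^2dx\lesssim A^2\vol\tau^{-2k}.
\end{equation}
Define the known symmetric forms
$$I_k(b_1,\dots,b_k)=\frac1{k!}\int\partial_z^kG(\hat\theta(x),x)[b_1(x),\dots,b_k(x)]\,dx .$$

\emph{Taylor expansion.} The target equals $\sum_{k=0}^4I_k(g,\dots,g)$ plus the remainder
$$\frac1{4!}\int_0^1(1-t)^4\int\partial_z^5G(\theta_t(x),x)[g,\dots,g]\,dx\,dt .$$
Apply Lemma~\ref{osc}(ii) to each term of \eqref{chain}, with $b=\Omega_{5,\alpha}(\theta_t,\cdot)[g,\dots,g]$. By \eqref{tame} and \eqref{pilot}, $\|b\|_\infty\lesssim\epsilon^5$ and $\|b\|_{C^s}\lesssim\epsilon^4$. So the remainder is
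$$\lesssim A\vol\tau^{-5}(\tau^{s-1}\epsilon^5+\tau^s\epsilon^4)\lesssim\tau^\lambda(\epsilon/\tau)^4\le N^{-r}.$$
The term $I_0$ is known. In the other terms replace $g$ by $\sum_vg_v$. By \eqref{blocks} and \eqref{norms}, this costs $\lesssim A\vol n^{-s}/\tau\le(n\tau)^{-s}\le n^{-1/2}$. There remain $O(\log^4n)$ terms $I_k(g_{v_1},\dots,g_{v_k})$, and by symmetry we may order $v_1\le\dots\le v_k$.

\emph{Size of a term.} We claim that
\begin{equation}\label{size}
|I_k(g_{v_1},\dots,g_{v_k})|\lesssim B(v_1,\dots,v_k).
\end{equation}
If $v_1\le\tau$, this follows from \eqref{blocks} and \eqref{norms}. If $v_1>\tau$, apply Lemma~\ref{osc}(ii) with $b=\Omega_{k,\alpha}(\hat\theta,\cdot)[g_{v_1},\dots,g_{v_k}]$. Here $\|b\|_\infty\lesssim\prod_{l\ge1}v_l^s$, and $\|b\|_{C^s}\lesssim\prod_{l\ge2}v_l^s$ by \eqref{tame}. Since $v_1^s\le\epsilon\le\tau$, the resulting bound is $\lesssim A\vol\tau^{s-k}\prod_{l\ge2}v_l^s$, which is \eqref{size}.

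\emph{Cost of estimating a term.} The error of $I_k(\hat g^{(1)}_{v_1},\dots,\hat g^{(k)}_{v_k})$ is
$$\sum_{i=1}^kI_k\big(g_{v_1},\dots,g_{v_{i-1}},\ \hat g^{(i)}_{v_i}-g_{v_i},\ \hat g^{(i+1)}_{v_{i+1}},\dots,\hat g^{(k)}_{v_k}\big).$$
Given the other folds, the $i$th summand equals $(\PP_{n,i}-\PP)\langle V,K^{(v_i)}*\Xi(X)\rangle$ for a function $\Xi$ with
$$|\Xi(x)|\le\|\partial_z^kG(\hat\theta(x),x)\|\prod_{l<i}|g_{v_l}(x)|\prod_{l>i}|\hat g^{(l)}_{v_l}(x)|.$$
Its conditional variance is $\lesssim n^{-1}\|\Xi\|_2^2$ by Young's inequality. Take expectations, using the independence of the folds, \eqref{blocks}, \eqref{norms} and $v_l^s\le\tau$. The root mean squared error is then
\begin{equation}\label{cost}
\lesssim\sum_{i=1}^kS(v_i,\dots,v_k).
\end{equation}

\emph{The rule.} Omit the term if $B(v_1,\dots,v_k)\le N^{-r}$, and estimate it otherwise. In the second case, $B(v_i,\dots,v_k)\ge B(v_1,\dots,v_k)>N^{-r}$ for every $i$, because $v_1\le v_i$ and $v_l^s\le\tau$. Lemma~\ref{arith} then bounds every summand in \eqref{cost} by $N^{-r}$. In both cases the error is $\lesssim N^{-r}$, and summing over the terms proves the first claim.

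For the smooth component take $\tau=A=\vol=1$. The bounds \eqref{norms} hold trivially, the remainder is $\lesssim\epsilon^5$, and always $v_1\le\tau$. The same proof applies without Lemma~\ref{osc}.
\end{proof}

\subsection{The risk bound}
Suppose that the three norms of $F_\tau$ on $\mathcal K$ are $O(\tau^{\gamma_1+\eta})$, $O(\tau^{\gamma_2+\eta})$ and $O(\tau^{\gamma_\infty+\eta})$ for some real $\eta>-\lambda$. Omit the scales $\tau<\epsilon$ in \eqref{decomp}. By Lemma~\ref{osc}(ii), applied with $\tilde\mu=\mu$ and $b=\chi(\mu)\Omega(\theta)\omega$, their total contribution is
$$\lesssim\sum_{\tau<\epsilon}\tau^{s-1}\|F_\tau\|_{L^1(\mathcal K)}\lesssim\epsilon^{\lambda+\eta}.$$
For $\tau\ge\epsilon$, split $\mathcal K$ into the $O(\log n)$ sets on which $A/2<|F_\tau|\le A$, with dyadic $A\ge1/n$, and a remaining set on which $|F_\tau|\le1/n$. The last set contributes $O(1/n)$ and is omitted. If one of the other sets has measure $\vol$, then $A\vol^a\le2\|F_\tau\|_{L^{1/a}(\mathcal K)}$ for every $a$. So Lemma~\ref{component} applies to it with $M\lesssim\tau^\eta$. Adding the estimators of all components gives risk
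\begin{equation}\label{total}
\lesssim N^{-r}\log^4n\Big(1+\log n\sum_{\epsilon\le\tau\le1}\tau^\eta\Big)+\epsilon^{\lambda+\eta}+n^{-1/2}.
\end{equation}
For $\eta=0$ this is $O(n^{-r}\log^7n)$. Under \eqref{three} we may take $\eta<0$ arbitrarily close to zero, so $n^{-r}$ is attainable.

\subsection{The root-$n$ expansion}
Under \eqref{strict}, the preceding argument applies with $r=1/2$ and some $\eta>0$. In particular, $\|(F_\tau1_{\mathcal K})*L_\tau\|_{H^1}\lesssim\tau^{-1}\|F_\tau\|_{L^2(\mathcal K)}\lesssim\tau^\eta$. So the series in \eqref{decomp} converges in $H^1$. Since $R$ is arbitrary, $F$ has the stated weak gradient.

Let $\tau_n=\exp(-\sqrt{\log n})$. Treat the scales $\tau<\tau_n$ as before. By the calculation leading to \eqref{total}, their total error is $\lesssim\tau_n^\eta n^{-1/2}\log^7n=o(n^{-1/2})$. Let $F^{(n)}$ be the rest of \eqref{decomp}, including $F^{\rm sm}$, and put $G_n(z,x)=F^{(n)}(\pi(z))\Omega(z)\omega(x)$. Its first three derivatives in $z$ are $O(\tau_n^{-3})=n^{o(1)}$. Expand it to second order around $\hat\theta$. Since $s>p/4$, the remainder is $n^{o(1)}\epsilon^3=o(n^{-1/2})$.

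Split the quadratic term into pairs $v_1\le v_2$ as in Lemma~\ref{component}. Fix $\delta>0$ with $(1+2\delta)p<4s$. Omit a pair if $v_2^{2s}\le n^{-1/2-\delta}$, at a cost of at most $n^{-1/2-\delta+o(1)}$. For every other pair, $\varsigma(v_2)$ is bounded by a fixed negative power of $n$. Estimating the pair as before costs at most $n^{-1/2+o(1)}\{\varsigma(v_2)+\epsilon\}$. The total error from the quadratic term is thus $o_p(n^{-1/2})$.

Put $\hat\psi(W)=\partial_zG_n(\hat\theta(X),X)[V]$. The linear term equals $\PP\hat\psi-\int\partial_zG_n(\hat\theta,x)[\hat\theta]\,dx$, and we estimate $\PP\hat\psi$ by $\PP_{n,1}\hat\psi$. The error of the whole estimator is therefore $(\PP_{n,1}-\PP)\hat\psi+o_p(n^{-1/2})$.

Replacing $\hat\theta$ by $\theta$ changes $\hat\psi$ by at most $n^{o(1)}\epsilon$. Moreover, $F-F^{(n)}$ is supported in $\supp\chi$ and tends to zero in $H^1$. By Lemma~\ref{osc}(i), $\hat\psi-\PP\hat\psi\to\psi^*$ in $L^2(P)$, uniformly in $P$. Chebyshev's inequality shows that the error is $\PP_{n,1}\psi^*+o_p(n^{-1/2})$. Rotating the five folds cyclically and averaging gives $\PP_n\psi^*+o_p(n^{-1/2})$. Since $|\hat\psi|\le n^{o(1)}$, the sample variance of $\hat\psi$ on $S_1$ is consistent for $\PP\psi^{*2}$. \qed

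\section{Proof of necessity in Theorem \ref{th1}}
The $F_\tau$ are uniformly bounded, so $\sigma_F(a)\ge(a/a')\sigma_F(a')$ for $a<a'$. Hence \eqref{bulk} and \eqref{three} pass to increasing limits in $r$. We may therefore assume that $\risk_n(R)=O(n^{-r})$ for every $R$.

\subsection{A submodel and two tools}
Fix $u_0\in U$. It is an interior point of the convex hull of a finite subset of $\mathcal Y$. So there are probability vectors on that subset that are affine in $u$, have mean $u$, and have entries bounded away from zero for $u$ near $u_0$. Use them as the law of $Y$ given $X$, at $u=\mu(X)$, and let $Y_0=1$.

Choose $x_0$ with $\omega(x_0)\ne0$, and a smooth positive density $\rho$ such that $\rho\omega$ is constant near $x_0$. Write $x'$ for the first $q$ coordinates of $x$. Transform the covariate by $x\mapsto(u_0,0)+c(x-x_0)$ with a small fixed $c>0$, which affects only constants. Then $\mu^*(x)=x'$ stays near $u_0$, and $\rho\omega=c_0\neq0$ on a cube $Q$ centered at $(u_0,0)$. Write $Q/2$ and $Q/4$ for the concentric smaller cubes.

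All regression functions below equal $\mu^*$ outside $Q$, are bounded in $C^s$, and tend to $\mu^*$ in $C^1$ as $\tau\to0$. For small $\tau$ they belong to a single class $\mathcal P(R)$, whose risk we denote by $\risk_n$.

Let $\varphi\in C_c^\infty(\R^p)$ be radial and nonnegative, supported in $|x|<1/2$, and equal to one on $|x|\le1/3$. The Fourier transform of every power of $\varphi$ is positive on $|\xi|\le2$. Let $e\in\R^q$ be a unit vector, and identify it with $(e,0)\in\R^p$ when needed.

\begin{lemma}\label{bump}
Fix an integer $J\ge1$. Uniformly in $z\in\R^p$, $h>0$ and small $|b|$,
$$\Delta_{z,h}(b):=\int\Big\{F\Big(x'+hb\,\varphi\Big(\frac{x-z}h\Big)e\Big)-F(x')\Big\}dx
=h^p\Big\{\sum_{k=1}^{J-1}b^k\,(F*\kappa^{k,e}_h)(z')+O(|b|^J)\Big\}.$$
Here $\kappa^{k,e}\in C_c^\infty(\R^q)$ has Fourier transform $(\mathrm i\,e\cdot\xi)^k\,\widehat{\varphi^k}(\xi,0)/k!$.
\end{lemma}

\begin{proof}
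For small $b$, the map $x\mapsto x+b\varphi(x)e$ is a diffeomorphism that equals the identity outside $|x|\le1/2$. It carries Lebesgue measure to a density $1+\varrho_b(x)$, where $\varrho_b$ is supported in that ball and is smooth in $(b,x)$. Thus $\Delta_{z,h}(b)=h^p\int F(z'+hx')\varrho_b(x)\,dx$. Testing against smooth functions shows that $\partial_b^k\varrho_b|_{b=0}=(-\partial_e)^k\varphi^k$ for $k\ge1$. Expand $\varrho_b$ in $b$, and use the boundedness of $F$ and the evenness of $\varphi$.
\end{proof}

\begin{lemma}\label{divide}
Let the Fourier transforms of $\kappa^1,\dots,\kappa^q\in C_c^\infty(\R^q)$ have no common zero on $1/2\le|\xi|\le2$. Suppose that each $F*\kappa^l_\tau$ has $L^{1/a}$ norm $O(\tau^\sigma)$ on a neighborhood of $u_0$. Then so does $F_\tau$, on a smaller neighborhood.
\end{lemma}

\begin{proof}
Let $\tilde\kappa^l$ be the Schwartz function with Fourier transform $\widehat\Lambda\,\overline{\widehat{\kappa^l}}/\sum_j|\widehat{\kappa^j}|^2$. Then $F_\tau=\sum_l(F*\kappa^l_\tau)*\tilde\kappa^l_\tau$. Apply Young's inequality to the part of $F*\kappa^l_\tau$ inside the neighborhood. The part outside is bounded, and on a smaller neighborhood it contributes less than any power of $\tau$.
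\end{proof}

Since $u_0$ is arbitrary, such local bounds give bounds on all compact subsets of $U$.

\subsection{The first two conditions and the bound \eqref{bulk}}
Let $k\in\{1,2\}$. Let $\mathcal Z$ be the set of points of $Q/2$ in a translate of the lattice $\tau\mathbb Z^p$, and put $c_z=(F*\kappa^{k,e}_\tau)(z')$. Let $d_z(b)=\Delta_{z,\tau}(b)$ if $k=1$, and let $d_z$ be the even part of $\Delta_{z,\tau}$ if $k=2$.

The maximum modulus on $[-1,1]$ of a polynomial of degree less than $J$ bounds each coefficient, up to a constant. So by Lemma~\ref{bump}, for every $z$ there is $|b_z|\le\tau^{s-1}$ with
\begin{equation}\label{choose}
\tau^{p+k(s-1)}|c_z|\lesssim|d_z(b_z)|+\tau^{p+J(s-1)} .
\end{equation}
Take a nonempty $I\subset\mathcal Z$, and a subset $I'\subset I$ on which $d_z(b_z)$ has constant sign. Put
$$\mu_\zeta(x)=x'+\tau\sum_{z\in I'}\zeta_zb_z\,\varphi\Big(\frac{x-z}\tau\Big)e,$$
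where $\zeta_z=1$ if $k=1$, and the $\zeta_z$ are independent uniform signs if $k=2$. The bumps have disjoint supports. Hence the prior mean of the target differs from its value at $\mu^*$ by $c_0\sum_{z\in I'}d_z(b_z)$.

Relative to $\mu^*$, the likelihood ratio of one observation is $1+\sum_z\zeta_z\xi_z$. The $\xi_z$ are centered, have disjoint supports, and satisfy $E\xi_z^2\lesssim\tau^{2s+p}$. With $\zeta'$ an independent copy of $\zeta$, the likelihood ratio of the $n$-sample mixture has second moment
$$E_{\zeta,\zeta'}\Big(1+\sum_z\zeta_z\zeta_z'E\xi_z^2\Big)^n\le\exp\{C|I|(n\tau^{2s+p})^k\}.$$
For $k=2$ we used $\cosh t\le e^{t^2/2}$. Choose $n=\lceil|I|^{-1/k}\tau^{-(2s+p)}\rceil$. This tends to infinity as $\tau\to0$, and the second moment stays bounded.

Consider an estimator whose maximal risk is at most $2\risk_n$. Its mean under the mixture is within $2\risk_n$ of the prior mean of the target. By the Cauchy--Schwarz inequality, it is also within $C\risk_n$ of the value at $\mu^*$. Using both signs, we obtain $\sum_{z\in I}|d_z(b_z)|\lesssim n^{-r}$. With \eqref{choose} and $J$ large, this gives
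\begin{equation}\label{weak}
\tau^p\sum_{z\in I}|c_z|\lesssim\tau^{\gamma_k}(|I|\tau^p)^{r/k}\qquad\text{for all }I\subset\mathcal Z .
\end{equation}

First take $I=\mathcal Z$ and average over translates of the lattice. Then $F*\kappa^{k,e}_\tau$ has $L^1$ norm $O(\tau^{\gamma_k})$ near $u_0$. As a distribution, $\tau^{-k}F*\kappa^{k,e}_\tau$ tends to a nonzero multiple of $\partial_e^kF$. If $\gamma_k>k$, then $\partial_e^kF=0$ near every $u_0$ and for every $e$. Since $U$ is convex, $F$ would be almost everywhere affine. Therefore $\gamma_1\le1$ and $\gamma_2\le2$, which is \eqref{bulk}.

Next put $a=1-r/k$. By \eqref{weak}, the $i$th largest $|c_z|$ is $\lesssim\tau^{\gamma_k}(i\tau^p)^{-a}$. Hence
$$\tau^p\sum_{z\in\mathcal Z}|c_z|^{1/a}\lesssim\tau^{\gamma_k/a}\log(1/\tau).$$
Average over translates again, and apply Lemma~\ref{divide} with $e$ ranging over the coordinate vectors. This proves $\sigma_F(1-r/k)\ge\gamma_k$.

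\subsection{The third condition}
We use two scales. A fixed ripple of width $\tau$ changes the density of $\mu(X)$. Random bumps of height $\tau$ and much larger width $h=\tau^{1/s}$ hide its position relative to $F$.

\emph{The priors.} Fix a small $\delta>0$ and a large integer $J$. Let $\varphi_0\in C_c^\infty(-1/2,1/2)$ be even, nonnegative and nonzero, and scale it so that $|\varphi_0^{(J)}|\le1/2$. The probability densities $\frac12\pm\varphi_0^{(J)}$ on $[-1,1]$ have the same moments of all orders below $J$. Let $\mathcal Z$ now be the set of points of $Q/2$ in a translate of $h\mathbb Z^p$. Under the priors $\Pi_\pm$, the variables $\zeta_z$, $z\in\mathcal Z$, are i.i.d.\ with these densities.

Let $I$ be the union of the balls of radius $h/5$ centered in $\mathcal Z$. For a measurable function $\mathfrak s$ with $|\mathfrak s|\le1$, to be chosen below, put
$$\Theta=\tau^s\,\varphi_\tau*(\mathfrak s1_I),\qquad \Gamma(x)=x+\Theta(x)e .$$
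Then $\|\nabla^j\Theta\|_\infty\lesssim\tau^{s-j}$ for every $j$. For small $\tau$, $\Gamma$ is a diffeomorphism that preserves each ball $B_z=\{|x-z|\le h/4\}$ and is the identity elsewhere. After rescaling by $\tau$, it differs from the identity by $O(\tau^{s-1})$ in every $C^j$ norm, and hence so does its inverse. Thus $\|\nabla^j(\Gamma^{-1}-\mathrm{id})\|_\infty\lesssim\tau^{s-j}$. Define
$$\mu_\zeta(x)=(\Gamma^{-1}x)'+\tau\sum_{z\in\mathcal Z}\zeta_z\,\varphi\Big(\frac{x-z}h\Big)e .$$
Since $\tau=h^s$, these functions are bounded in $C^s$ and tend to $\mu^*$ in $C^1$.

\emph{Separation.} The bump centered at $z$ equals one on $B_z$, and $\Gamma$ has Jacobian $1+\partial_e\Theta$. Changing variables on each $B_z$ gives the exact formula
$$\beta_0(\mu_\zeta)-\beta_0(\mu^*)=c_0\sum_z\Delta_{z,h}(\zeta_z\tau/h)+c_0\sum_z\int_{B_z}F(x'+\tau\zeta_ze)\,\partial_e\Theta(x)\,dx .$$
By Lemma~\ref{bump} and the matching of moments, the means of the first sum under $\Pi_+$ and $\Pi_-$ differ by $O((\tau/h)^J)$. The means of the second sum differ by
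$$2\iint F(x'+\tau te)\,\varphi_0^{(J)}(t)\,\partial_e\Theta(x)\,dt\,dx=\tau^{s-1}\int_I\mathfrak s(x)\,(F*\kappa^e_\tau)(x')\,dx .$$
Here $\kappa^e\in C_c^\infty(\R^q)$ has Fourier transform $2(-\mathrm i\,e\cdot\xi)^{J+1}\widehat{\varphi_0}(e\cdot\xi)\widehat\varphi(\xi,0)$. Choose $\mathfrak s(x)$ to be the sign of $(F*\kappa^e_\tau)(x')$.

\emph{Indistinguishability.} Take $n=\lceil h^{-(2s+p)+\delta}\rceil$, so that $nh^p\tau^2\lesssim h^\delta$. Given the covariates, both mixtures factor over the supports of the bumps. Suppose that the bump at $z$ contains $n_z$ observations. Relative to $\zeta_z=0$, their likelihood ratio is $\prod_i(1+\zeta_z\xi_i)$, where the $\xi_i$ are conditionally independent and centered, and $|\xi_i|\le C\tau$.

Expand the product. The terms of degree less than $J$ cancel between the two mixtures, and the others are orthogonal. The difference of the two mixed likelihood ratios therefore has conditional second moment at most $4\sum_{j\ge J}\binom{n_z}j(C\tau)^{2j}$. Since $E\binom{n_z}j\le(Cnh^p)^j/j!$, the expectation of this bound is $O(h^{J\delta})$. Summing over the bumps, the total variation distance between the two mixtures is $O(h^{J\delta/2-p})$.

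The target is bounded, so we may use a bounded estimator with maximal risk at most $2\risk_n$. Comparing its means under the two mixtures yields
$$\tau^{s-1}\int_I|(F*\kappa^e_\tau)(x')|\,dx\lesssim\risk_n+h^{J\delta/2-p}+(\tau/h)^J\lesssim\tau^{\lambda-r\delta/s},$$
provided that $J$ is large. Under a uniform translate of the lattice, each point of $Q/4$ lies in $I$ with a fixed positive probability. So $F*\kappa^e_\tau$ has $L^1$ norm $O(\tau^{\gamma_\infty-r\delta/s})$ near $u_0$. The factors $\widehat{\varphi_0}(e\cdot\xi)$ and $\widehat\varphi(\xi,0)$ are positive for $|\xi|\le2$, so Lemma~\ref{divide} applies with $e$ ranging over the coordinate vectors. Letting $\delta\to0$ gives $\sigma_F(1)\ge\gamma_\infty$. \qed

\section{Proofs of Corollaries \ref{cor1} and \ref{cor2} and Theorem \ref{th3}}
\begin{proof}[Proof of Corollary \ref{cor1}]
The vector $\ell(T(u))$ is a subgradient at $u$ of the convex function $\max_t\{u^\top\ell(t)-m_0(t)\}$. The gradient of a convex function has locally bounded variation, and Lipschitz maps preserve this property. If $F$ is semialgebraic, its restrictions to lines parallel to the axes have a uniformly bounded number of intervals of monotonicity (\cite[Chapter 3]{dries}). Being bounded, $F$ again has locally bounded variation.

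For such $F$ we have $\|F(\cdot+y)-F\|_{L^1(\mathcal K)}\lesssim|y|$. Since $\int\Lambda=0$, it follows that $\|F_\tau\|_{L^1(\mathcal K)}\lesssim\tau$. As $F_\tau$ is bounded, $\|F_\tau\|_{L^{1/a}(\mathcal K)}\lesssim\tau^a$. With $\sigma_F(a)$ replaced by $a$, the three inequalities in \eqref{three} say exactly that $r\le\rt$, and this implies \eqref{bulk}. Proposition~\ref{prop} gives the upper bound.

Suppose that $F$ jumps. Take a compact piece of the hypersurface, with unit normal $\mathbf n(u)$, on which the jump $j(u)$ is bounded away from zero. By dominated convergence,
$$F_\tau(u+\tau t\,\mathbf n(u))\to j(u)\int_{y_1<t}\Lambda(y)\,dy,$$
uniformly on the piece and for bounded $t$. The last integral is continuous in $t$. It is not identically zero, because $\widehat\Lambda$ does not vanish identically on the first axis. So $|F_\tau|$ is bounded away from zero on a set of measure $\gtrsim\tau$. Hence $\sigma_F(a)=a$, and Theorem~\ref{th1} applies.
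\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Replace the zero extension of $F$ by the homogeneous one. On compact subsets of $U$, this changes $F_\tau$ by less than any power of $\tau$. For the homogeneous extension, $F_\tau(u)=\tau^\alpha(F*\Lambda)(u/\tau)$. The function $F*\Lambda$ decays faster than any power, since all moments of $\Lambda$ vanish and $|\nabla^jF(u)|\lesssim|u|^{\alpha-j}$. It is not zero: otherwise, by scaling, $\widehat F$ would be supported at the origin and $F$ would be a polynomial. Hence $\|F_\tau\|_{L^{1/a}(\mathcal K)}\asymp\tau^{\alpha+qa}$ whenever $\mathcal K$ contains a neighborhood of the origin. Solving \eqref{three} for $r$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Apply Proposition~\ref{prop} with $U=(-3,3)$,
$$V=\big(Z,\,1-Z,\,ZY,\,(1-Z)Y,\,ZD,\,(1-Z)D\big),\qquad \pi(z)=\frac{z_3}{z_1}-\frac{z_4}{z_2}.$$
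For the share, take $F(u)=1\{u>0\}$ and $\Omega(z)=(z_1+z_2)(z_5/z_1-z_6/z_2)$. For the gain, take $F(u)=\max(u,0)$ and $\Omega(z)=z_1+z_2$. By Corollary~\ref{cor2}, the indices are $a$ and $1+a$, which gives the upper bounds in (i) and (ii). With $\sigma_F(a)=1+a$, condition \eqref{strict} reduces to $s>(p+1)/4$ and $2s^2>p$. Differentiating $F(\pi(z))\Omega(z)$ in the direction $V$ gives the influence function in (iii).

For the lower bounds, let everyone be a complier and let $Z$ be an independent fair coin. Let $Y(d)\in\{-1,1\}$ have conditional mean $(2d-1)\mu(X)/2$. Then $\tilde Y=2(2Z-1)Y$ has conditional mean $\mu(X)$, the pair $(X,\tilde Y)$ is independent of $Z$, and $\nu=1$. This experiment is equivalent to that of Theorem~\ref{th1} with $\mathcal Y=\{-2,2\}$ and $Y_0\equiv1$. The necessity part of that theorem gives the matching bounds in (i) and (ii). The last assertion of (iii) follows from (ii).
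\end{proof}

\end{document}
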